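# The Damping Threshold for Consensus Under State-dependent Information Transmission in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much velocity damping double-integrator agents need when the network is directed and the transmission weight $\alpha$ decays with distance. Jing, Zheng and Wang proved that any gain $k>0$ suffices in connected undirected networks, and left the directed case open. For directed graphs with a spanning tree and maximum in-degree $d_{\max}$, standard arguments give the sufficient condition $k^2\ge4d_{\max}\alpha(0)$, and the factor 4 drops to 2 for a constant weight. We prove that the factor 4 cannot be lowered for any nonconstant, positive, nonincreasing $C^1$ weight, provided that the states have dimension at least four. Dimension two is enough if the attraction $r\alpha(r^2)$ decreases somewhere. In particular, for the Cucker–Smale weight with exponent $\beta$, the factor 4 is optimal for all $\beta>0$ in dimension at least four, and for all $\beta>1/2$ in dimension at least two. The counterexamples are bounded solutions on fixed, unweighted, strongly connected graphs.

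**Index Terms**—Multi-agent systems, state-dependent weights, directed networks, critical damping, Cucker–Smale weight.

## I. Introduction

In many groups of mobile agents, the influence of a neighbor weakens with distance. The weights of a consensus protocol are then determined by the motion that they control, and the closed loop is nonlinear. Sensing may also be one-way. A designer needs to know which gains guarantee consensus when both effects are present.

Each effect is well understood on its own. For connected undirected graphs, Jing, Zheng and Wang [1, Theorem 2] showed that double integrators with velocity damping reach consensus for every gain $k>0$ and every positive, continuous, nonincreasing weight. This includes the weight of the Cucker–Smale (C-S) model [2]. Related nonlinear protocols were treated by energy methods in [3]. For constant weights on directed graphs, consensus is decided by the Laplacian spectrum. Long directed cycles with unit weights require $k^2\ge2$ [4, Remark 3], and with purely relative feedback no fixed gains work on all cycles [5].

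The conclusion of [1] asks for an extension to directed graphs. A standard tool is available: for large damping, a change of variables gives a first-order system with nonnegative weights. It has been used for switching graphs, for example in [6], [7]. Here it yields the condition $k^2\ge4d_{\max}\alpha(0)$, which says that every agent is at least critically damped. This argument permits arbitrary variation of the weights. In the model of [1], however, all weights are values of one given function, which may be almost constant. One might therefore expect a threshold close to the linear one. Recent positive results for directed consensus and flocking [8], and counterexamples on spheres [9], concern other dynamics and do not decide this question.

We show that this expectation is false. For every nonconstant, positive, nonincreasing $C^1$ weight, the factor 4 is optimal in dimension at least four. It is optimal in dimension at least two if the attraction between two agents decreases somewhere with distance. To our knowledge, the best previous lower bound was the factor 2 given by linearization.

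The construction has three parts. First, agents using the given weight can approximate any continuous map, and can therefore form oscillators. Second, these oscillators modulate a chain of agents so that a positive input produces an output with negative mean. Third, such chains push the outermost agents outward and keep the group from contracting.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $e_1,e_2,\dots$ is the standard basis, and $\mathrm i=\sqrt{-1}$. The length of an interval $J$ is $|J|$. In estimates, $C$ and $c$ are positive constants which may change from line to line.

## II. Problem Formulation

### A. Preliminaries of Graph Theory

A directed graph is described by a matrix $G\in\{0,1\}^{n\times n}$ with zero diagonal. We say that $i$ *listens to* $j$ if $G_{ij}=1$. In a path, each agent listens to the next. The graph is *rooted*, or has a spanning tree, if some agent can be reached from all the others. It is *strongly connected* if every agent has this property. Let $d_{\max}=\max_i\sum_jG_{ij}$.

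### B. Systems and Consensus

We study the static consensus protocol of [1],
$$
\dot x_i=v_i,\qquad \dot v_i=-kv_i+\sum_{j=1}^nG_{ij}\,\alpha(\|x_i-x_j\|^2)(x_j-x_i),\tag{1}
$$
where $x_i,v_i\in\mathbb R^m$ and $k>0$. It *reaches consensus* if $x_i-x_j\to0$ and $v_i\to0$ for all $i,j$ and all initial states. Put
$$
f(z)=\alpha(\|z\|^2)z,\qquad \varphi(r)=r\alpha(r^2).
$$

*Assumption 1:* $\alpha:[0,\infty)\to(0,\infty)$ is nonincreasing and continuously differentiable.

This is assumed throughout. Solutions are then unique and exist for all time. Let $c_m(\alpha)$ be the infimum of the numbers $c$ such that (1) reaches consensus on every rooted graph whenever $k^2\ge c\,d_{\max}\alpha(0)$. The lower bound needs one more assumption.

*Assumption 2:* One of the following holds.

(a) $\varphi'(r)<0$ for some $r$, and $m\ge2$. In this case put $q=1$.

(b) $\alpha$ is not constant, $\varphi'\ge0$ everywhere, and $m\ge4$. In this case put $q=2$.

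Thus every nonconstant weight is covered when $m\ge4$.

In the construction, including all lemmas and propositions, time is rescaled so that $\alpha(0)=1$. A *network* is a finite system
$$
\ddot x_i+2\dot x_i=\sum_{j\ne i}w_{ij}f(x_j-x_i)\tag{2}
$$
with rational $w_{ij}\ge0$. If $w_{ij}>0$, agent $i$ listens to $j$ with weight $w_{ij}$. The *load* of $i$ is $\sum_jw_{ij}$. Load 1 corresponds to critical damping.

### C. Useful Lemmas

The first lemma removes the weights $w_{ij}$.

**Lemma 1.** Suppose that a network with loads at most $1+\eta$ has a bounded solution and a set of agents, called anchors, with two properties. Every agent has a path to an anchor. Every anchor has a path to an agent whose distance from it stays bounded away from zero. Then, for some strongly connected graph and some $k$ with $k^2\ge4d_{\max}/(1+\eta)$, system (1) has a bounded solution whose diameter stays bounded away from zero.

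We next describe how agents compute. Fix a dimension $l$ and a radius $R$. Since $Df(0)=I$, for small $\gamma>0$ the implicit function theorem gives a unique small solution $\Psi_\gamma(y)$ of
$$
f(\Psi_\gamma(y))=\gamma f(y-\Psi_\gamma(y)),\qquad y\in\mathbb R^l,\ \|y\|\le R.
$$
The map $\Psi_\gamma$ commutes with orthogonal maps, and $\Psi_\gamma/\gamma\to f$ in $C^1$ as $\gamma\to0$. We use only rational $\gamma<1/2$ which are so small that
$$
\Psi_\gamma(y)=s(y)y,\quad 0<s(y)<\tfrac12,\qquad
\|Df(\Psi_\gamma(y))+\gamma Df(y-\Psi_\gamma(y))-I\|\le\tfrac14,\tag{3}
$$
with $s$ continuous.

A *gate* is the operation $(\zeta,\zeta')\mapsto\zeta+\Psi_\gamma(\zeta'-\zeta)$, for $\|\zeta'-\zeta\|<R$. Its value is a rest position of an agent which listens to $\zeta$ with weight $1/2$ and to $\zeta'$ with weight $\gamma/2$.

Let $\mathcal D\subset\mathbb R^l\times\mathbb R^l$ be a closed ball, with points $\xi=(\xi_1,\xi_2)$. A *circuit* is a finite list of maps $\mathcal D\to\mathbb R^l$. Each map is an input $\xi_1$ or $\xi_2$, a constant in $\mathbb Q^l$, or a gate applied to earlier maps. Each gate has its own $R$ and $\gamma$. The last map is the output. We may take it to be a gate, since a gate with equal arguments copies them.

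**Lemma 2.** (i) For every $l$ and $s\in[0,1]$, the map $(1-s)\xi_1+s\xi_2$ is a uniform limit of outputs of circuits without constants.

(ii) Under Assumption 2, with $l=q$, every continuous map $\mathcal D\to\mathbb R^q$ is a uniform limit of outputs of circuits.

**Lemma 3.** Fix a circuit and realize each gate by an agent as above, starting at rest at its circuit value. Suppose that on $[0,t_1]$ the following hold:

- $\xi(t)\in\mathcal D$ and $\|\dot\xi\|\le\tau$;
- each constant is represented by a point within $\tau$ of it;
- each gate is subject to an extra force of norm at most $\tau$.

If $\tau$ is small, every gate stays within $C\tau$ of its circuit value at $\xi(t)$. Both $C$ and the bound on $\tau$ depend only on the circuit.

These lemmas are proved in the Appendix.

## III. Consensus of Multi-agent Systems in Directed Networks

### A. Consensus with Sufficient Damping

The following facts come from known methods [4], [6], [7]. We include them to fix the constants.

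**Theorem 1.** Consider system (1) under Assumption 1.

(i) If the graph is rooted and $k^2\ge4d_{\max}\alpha(0)$, then consensus is reached.

(ii) If $\alpha$ is constant, then $c_m(\alpha)=2$.

*Proof.* (i) Write $a_{ij}=G_{ij}\alpha(\|x_i-x_j\|^2)$ and $\tilde x_i=x_i+2v_i/k$. Then
$$
\dot x_i=\frac k2(\tilde x_i-x_i),\qquad
\dot{\tilde x}_i=\Big(\frac k2-\frac2k\sum_ja_{ij}\Big)(x_i-\tilde x_i)+\frac2k\sum_ja_{ij}(x_j-\tilde x_i).\tag{4}
$$
All coefficients are nonnegative, so the $2n$ points stay in their initial convex hull. Hence $a_{ij}$ has a positive lower bound whenever $G_{ij}=1$. The links from $x_i$ to $\tilde x_i$, and from $\tilde x_i$ to $x_j$ for $G_{ij}=1$, form a rooted graph. A first-order consensus system with bounded continuous nonnegative coefficients converges to a common point if the coefficients have a positive lower bound on a fixed rooted graph [10]. This proves (i).

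(ii) Put $d=d_{\max}\alpha(0)$. On a rooted graph, consensus holds exactly when $s^2+ks+\lambda$ is Hurwitz for every nonzero eigenvalue $\lambda$ of the weighted Laplacian. This means $(\operatorname{Im}\lambda)^2<k^2\operatorname{Re}\lambda$. Gershgorin's theorem gives $|\lambda|^2\le2d\operatorname{Re}\lambda$, so $k^2\ge2d$ suffices. The directed cycle of length $n$ requires $k^2>d(1+\cos(2\pi/n))$. ∎

### B. A Clock and a Cascade

Let Assumption 2 hold, and fix a rational $p>0$ with $\alpha'(p^2)<0$. The function $r\mapsto\alpha(r^2)$ is strictly decreasing on an interval around $p$. Choose positive rationals $\kappa_0,\kappa_1$ such that the image of this interval contains $[\kappa_0-\kappa_1,\kappa_0+\kappa_1]$.

Let $B=(B_1,B_2):\mathbb R\to[-1,1]^2$ be continuous and 1-periodic. A *$(B,\delta,\omega)$-signal* is a continuous function $b=(b_1,b_2)$ such that
$$
|b_j(t)-B_j(\theta(t))|\le\delta\quad(j=1,2),\qquad \omega\le\dot\theta\le2\omega
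$$
for some $C^1$ phase $\theta$. A signal on a compact interval extends to a signal on $\mathbb R$.

The next proposition produces signals. We regard $\mathbb R^q$ as a subspace of $\mathbb R^{2q}$.

**Proposition 1.** For all $B$ and $\delta>0$ there is $\omega_0(B,\delta)>0$ such that each positive rational $\omega\le\omega_0(B,\delta)$ admits a *clock* in the following sense.

The clock is a finite group of agents in $\mathbb R^{2q}$ with dynamics (2) and loads at most 1, starting at rest at prescribed points. They listen only to each other and to finitely many external *posts*, whose nominal positions lie in $\mathbb Q^q$. Each of them listens to the post with nominal position 0.

There are $\tau_0,C>0$ with the following property. Suppose that on $[0,t_1]$ the posts stay within $\tau_0$ of their nominal positions and within $\tau\le\tau_0$ of $\mathbb R^q$. Suppose also that any extra forces on the clock agents have norm at most $\tau$. Then on $[0,t_1]$ the clock agents have norm at most $C$ and stay within $C\tau$ of $\mathbb R^q$. Moreover, two designated agents $y_1,y_2$ satisfy
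$$
\alpha(\|y_j(t)\|^2)=\kappa_0+\kappa_1b_j(t)
$$
for a $(B,\delta,\omega)$-signal $b$.

The signals will drive a scalar *cascade*
$$
\ddot u_i+2\dot u_i+a_i(t)u_i=u_{i-1},\qquad i=1,\dots,L.\tag{5}
$$
The *kernel* $K(t,s)$ of a stage, or of a cascade, is its output at time $t$ after a unit impulse at time $s$. It vanishes for $t<s$.

We use one comparison fact. If $a_i\le1$ on $[s,t]$, the kernel of stage $i$ at $(t,s)$ is nonnegative, and it does not decrease when $a_i$ is lowered. Indeed, for the unforced stage, $z=e^tu_i$ solves $\ddot z=(1-a_i)z$, whose Volterra series has nonnegative terms.

**Proposition 2.** For every $h_0>0$ there are a cascade (5) and finitely many triples $(B,\delta,\omega)$, with rational $\omega\le\omega_0(B,\delta)$, having the following properties. One signal is attached to each triple. Each $a_i$ is either a rational constant in $(0,1)$, or has the form $1+hb_j(t)$, where $h\in(0,h_0]$ is rational and $b$ is one of these signals. Uniformly over all choices of the signals:

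(i) the kernel of each stage is bounded in absolute value by $Ce^{-c(t-s)}$;

(ii) the response $U(t)=\int_{\mathbb R}K(t,s)\,ds$ of the cascade to the constant input 1 satisfies
$$
\int_JU(t)\,dt\le C-c|J|\quad\text{for every bounded interval }J.
$$

Every stage has positive static gain when its coefficient is frozen and $h_0$ is small. Nevertheless, the cascade has negative mean gain. Both propositions are proved in the Appendix.

### C. Failure of Consensus Below Critical Damping

**Theorem 2.** Let Assumptions 1 and 2 hold. For every $c<4$ there are a strongly connected graph and a gain $k$ with
$$
k^2>c\,d_{\max}\alpha(0)
$$
for which (1) has a bounded solution satisfying $\inf_{t\ge0}\max_{i,j}\|x_i(t)-x_j(t)\|>0$.

*Proof.* Normalize $\alpha(0)=1$ and fix $\eta\in(0,1)$ with $4/(1+\eta)>c$. We construct a network as in Lemma 1 in the subspace $\mathbb R^{2q}=\mathbb C^q$ of $\mathbb R^m$.

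*Step 1: Fixed parameters.* Take the cascade of Proposition 2 with $h_0=\eta\kappa_1/2$, and one clock for each of its triples. Choose $T_0,c_0,C_0>0$ such that, for all signals,
$$
-C_0\le\frac1{T_0}\int_JU\,dt\le-c_0\qquad\text{whenever }|J|=T_0.\tag{6}
$$
Choose $\frac34<r_-<1<r_+<\frac54$ so close to 1 that multiplication by any $r\in[r_-,r_+]$ moves the nominal posts of each clock by at most half of its tolerance $\tau_0$. Since $\alpha(r_+^2p^2)<\alpha(r_-^2p^2)$, there are an integer $L'\ge1$ and a rational $\Lambda>0$ with
$$
\Lambda\,\alpha(r_-^2p^2)^{-L'}<c_0,\qquad \Lambda\,\alpha(r_+^2p^2)^{-L'}>C_0.\tag{7}
$$

Three parameters remain. They are chosen in this order: a small rational $\varepsilon\in(0,\eta/2)$, a large even integer $\nu$, and a small rational $\varepsilon_0>0$. The symbol $o(1)$ denotes quantities which can be made uniformly as small as desired by these choices.

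*Step 2: Anchors and symmetry.* Let $\Gamma$ be the finite group of isometries of $\mathbb C^q$ generated by permutations of coordinates, conjugation of one coordinate, and multiplication of one coordinate by $e^{2\pi\mathrm i/\nu}$. Put $\mathbf e=q^{-1/2}(1,\dots,1)$. Its stabilizer $\Gamma_0$ is generated by the permutations and conjugations. The fixed space of $\Gamma_0$ is the *axis* $\mathbb R\mathbf e$.

The anchors are the $\Gamma$-images of $P=\rho(t)\mathbf e$, and they include $-P$. Let $D$ be a common denominator of $p$ and of the coordinates of all nominal posts. Put
$$
\rho_0=\frac{\nu\sqrt q}{2\pi D},\qquad r(t)=\frac{\rho(t)}{\rho_0}.
$$
If $z$ is a nominal post or $z=pe_1$, define the anchor
$$
P_z=\rho q^{-1/2}\big(e^{2\pi\mathrm iDz_j/\nu}\big)_{j=1}^q .
$$
For bounded $r$ it satisfies
$$
P_z-P=\mathrm i\,rz+O(1/\nu).\tag{8}
$$
We use $P$ as the origin for the clocks and identify their space $\mathbb R^q$ with $\mathrm i\mathbb R^q$. The *depth* of a point is $\operatorname{dep}(x)=\rho-\langle x,\mathbf e\rangle$, with the real inner product.

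*Step 3: The links.* Attach the following agents to $P$.

- **Clocks.** Use each clock, with $P_z$ as its post $z$. Also use its images under $\Gamma_0$, one copy for each group element.
- **Source.** On the axis, use a circuit without constants whose inputs are $P$ and $-P$. By Lemma 2(i), with $s=\varepsilon/(2\rho_0)$, we can make the depth of its output value differ from $\varepsilon r$ by at most $\varepsilon^2$ for $0\le r\le2$.
- **Main chain.** Use $L$ agents on the axis. Each listens to its predecessor with weight $\varepsilon$, and the predecessor of the first is the source output. If $a_i$ is constant, agent $i$ also listens to $P$ with weight $a_i$. If $a_i=1+hb_j$, it listens to $P$ with weight $1-h\kappa_0/\kappa_1$. In that case it also listens to the copies of the corresponding clock output $y_j$, with equal weights of total $h/\kappa_1$.
- **Brake chain.** Use $L'$ more agents on the axis, linked to their predecessors and to the source in the same way. Each also listens to the $\Gamma_0$-images of $P_{pe_1}$, with equal weights of total 1.

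The anchor $P$ listens to the end of the main chain with weight $\varepsilon_0\varepsilon^{-L-1}$. It listens to the end of the brake chain with weight $\Lambda\varepsilon_0\varepsilon^{-L'-1}$. Copy this arrangement to all anchors by $\Gamma$. All weights are rational and nonnegative, and all loads are at most $1+\eta$ when $\varepsilon_0$ is small.

Start all agents at rest, with $\rho=\rho_0$. Place both chains at $P$, the source gates at their circuit values, and the clocks at their prescribed points. By uniqueness, the solution keeps the symmetry $\Gamma$. Hence $P$, the source and the chains remain on the axis.

*Step 4: The reduced equations.* Let $\varepsilon u_0=\varepsilon u_0'$ be the depth of the source output. Let $\varepsilon^{i+1}u_i$ and $\varepsilon^{i+1}u_i'$ be the depths of the $i$th agents of the main and brake chains. Put $\bar r=(\rho+\dot\rho/2)/\rho_0$. We will obtain the equations
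$$
\begin{aligned}
\ddot u_i+2\dot u_i+a_i(t)u_i&=u_{i-1}+E_i,\\
\ddot u_i'+2\dot u_i'+\alpha(r^2p^2)u_i'&=u_{i-1}'+E_i'.
\end{aligned}\tag{9}
$$
For $r\in[\frac12,\frac32]$, all stages of (9) have uniformly exponentially decaying kernels. This follows from Proposition 2 and the comparison fact. Hence there is $M\ge2$, independent of $\varepsilon,\nu,\varepsilon_0$, such that solutions starting from zero are bounded by $M/2$ whenever $|u_0|\le2$ and $|E_i|,|E_i'|\le1$.

Suppose there is a first time $t^*$ at which $\bar r\in\{r_-,r_+\}$, or at which some $|u_i|$ or $|u_i'|$ with $i\ge1$ equals $M$. On $[0,t^*]$ the anchor obeys
$$
2\rho_0\dot{\bar r}=\ddot\rho+2\dot\rho=-\varepsilon_0F,\qquad F=u_L+\Lambda u'_{L'}+o(1).\tag{10}
$$
Since $F$ is bounded, $\dot\rho$ and $r-\bar r$ are $O(\varepsilon_0)$. Lemma 3 now gives $u_0=r+o(1)$.

In the frame centered at $P$, the clocks are subject to an extra force $O(\varepsilon_0)$. By (8), Proposition 1 applies with $\tau=O(1/\nu+\varepsilon_0)$. So the clocks produce admissible signals, and their outputs have depth $O(1/\nu+\varepsilon_0)$.

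Consider a chain agent $x$ with neighbors $x_j$ and weights $w_j$, and put $A_j=w_j\alpha(\|x_j-x\|^2)$. Equation (2) gives exactly
$$
\Big(\frac{d^2}{dt^2}+2\frac d{dt}+\sum_jA_j\Big)\operatorname{dep}(x)=\sum_jA_j\operatorname{dep}(x_j)+\ddot\rho+2\dot\rho .
$$
The chains and the source output are within $O(\varepsilon)$ of $P$. Therefore $\sum_jA_j$ equals the coefficient in (9) up to $O(\varepsilon+1/\nu)$. The predecessor has $A_j=\varepsilon(1+O(\varepsilon))$, and all other neighbors have depth $O(1/\nu+\varepsilon_0)$. Dividing by $\varepsilon^{i+1}$ yields (9), with
$$
E_i,\ E_i'=O(\varepsilon)+O\big((1/\nu+\varepsilon_0)\varepsilon^{-i-1}\big)=o(1).
$$
Thus the bound $M$ is not attained, and $\bar r(t^*)=r_*$ for some $r_*\in\{r_-,r_+\}$.

*Step 5: The radius cannot escape.* By (10), $t^*$ is at least a positive constant times $1/\varepsilon_0$, and
$$
|r(t)-r_*|\le C\varepsilon_0(1+t^*-t),\qquad 0\le t\le t^*.
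$$
Extend the signals to $\mathbb R$, and replace $u_0$ and $r$ in (9) by $r_*$. Since the kernels decay exponentially, the resulting errors and the initial transient are $o(1)$ on $J=[t^*-T_0,t^*]$. Hence
$$
F(t)=r_*\big(U(t)+\Lambda\,\alpha(r_*^2p^2)^{-L'}\big)+o(1),\qquad t\in J.
$$

If $r_*=r_-$, then (6) and (7) give $\int_JF<0$. By (10), $\bar r(t^*)>\bar r(t^*-T_0)>r_-$, a contradiction. If $r_*=r_+$, they give $\int_JF>0$. Then $\bar r(t^*)<\bar r(t^*-T_0)<r_+$, again a contradiction.

So $t^*$ does not exist, and the estimates hold for all $t\ge0$. The positions are bounded, and by (2) so are the velocities. The distance between $P$ and $-P$ is always at least $\rho_0$.

Every agent has a path to an anchor. Also, $P$ has a path to the source output. That output has a path to $-P$, since otherwise its circuit value would be $P$. Lemma 1 completes the proof. ∎

Theorems 1 and 2 together give the threshold.

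**Corollary 1.** Under Assumption 1, if $m\ge4$, then
$$
c_m(\alpha)=\begin{cases}2,&\alpha\text{ is constant},\\[2pt]4,&\alpha\text{ is not constant}.\end{cases}
$$
If $\varphi'(r)<0$ for some $r$, then $c_m(\alpha)=4$ for all $m\ge2$.

**Remark 1.** Take $2\le c<4$ in Theorem 2, and freeze the weights of the resulting system at any configuration. By the argument for Theorem 1(ii), the linear system so obtained reaches consensus. Thus consensus fails although every frozen system is stable. For $m\ge4$, this happens even when $\inf\alpha/\alpha(0)$ is arbitrarily close to 1.

**Remark 2.** The graph and the gain in Theorem 2 depend on $\alpha$ and $c$. We give no bound on the number of agents, and we do not claim that the solution is stable.

## IV. Applications

### A. Applications to the Transmission Law of the C-S Model

Let $\alpha(s)=H(1+s)^{-\beta}$, where $H>0$ and $\beta\ge0$. Then
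$$
\varphi'(r)=H\,\frac{1+(1-2\beta)r^2}{(1+r^2)^{\beta+1}},
$$
which is negative somewhere exactly when $\beta>1/2$. The optimal condition for consensus on all rooted graphs, in terms of the ratio $k^2/(Hd_{\max})$, is therefore as follows.

| Exponent | Dimension | Optimal condition |
|---|---|---|
| $\beta=0$ | $m\ge1$ | $k^2\ge2Hd_{\max}$ |
| $0<\beta\le1/2$ | $m\ge4$ | $k^2\ge4Hd_{\max}$ |
| $\beta>1/2$ | $m\ge2$ | $k^2\ge4Hd_{\max}$ |

For $m\ge4$ the threshold is discontinuous at $\beta=0$. The last row includes the exponents $\beta=1$ and $\beta=3$ used in the simulations of [1].

### B. Applications to Rendezvous

Consider agents in the plane or in three-dimensional space, with a weight satisfying Assumption 1 and $\int_0^\infty\alpha(s)\,ds<\infty$. The Gaussian weight $He^{-s}$ is an example. Monotonicity gives $s\alpha(s)\to0$, so $\varphi(r)\to0$ as $r\to\infty$, and Assumption 2(a) holds. Hence $k^2\ge4d_{\max}\alpha(0)$ guarantees rendezvous on all rooted graphs, and no smaller factor does.

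The failure does not come from a loss of connectivity. The solution in Theorem 2 is bounded, so the weight of every link stays bounded away from zero.

## V. Conclusion

We have determined how far the damped consensus protocol of [1] extends to directed networks under a degree bound. For positive nonincreasing $C^1$ weights in dimension at least four, any dependence on distance raises the optimal factor from 2 to 4. If the attraction decreases somewhere, the same holds in dimension at least two.

Two cases remain open: nonconstant weights with $m=1$, and nonconstant weights with nondecreasing attraction for $m=2,3$. It would also be useful to know how many agents a counterexample needs for a given factor $c<4$.

## Appendix: Proofs of Several Lemmas and Propositions

**Proof of Lemma 1.** Let $M$ be a common denominator of the weights. Replace each agent by $\lceil(1+\eta)M\rceil$ copies, and let each copy of $i$ listen to exactly $Mw_{ij}$ copies of $j$. Then $d_{\max}\le(1+\eta)M$. Give every copy of $i$ the trajectory $x_i(\sqrt M\,t)$. This solves (1) with $k=2\sqrt M$.

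Restrict the solution to a strongly connected component which listens to no agent outside itself. A path of the network lifts to a path from any copy of its first agent. So the component contains a copy of an anchor and a copy of an agent which stays away from that anchor. ∎

**Proof of Lemma 2.** Let $\mathcal Z$ be the uniform closure of the outputs of circuits, without constants in (i) and with constants in (ii). It is closed under gates.

*Step 1: Convexity.* Let $\zeta,\zeta'\in\mathcal Z$ and $y=\zeta'-\zeta$. Two gates replace this pair by $\zeta+\Psi_\gamma(y)$ and $\zeta'-\Psi_\gamma(y)$. The midpoint is unchanged, and by (3) the difference contracts uniformly. Iterating shows that the midpoint belongs to $\mathcal Z$. Since $\mathcal Z$ is closed, it is convex. This proves (i).

From now on constants are allowed, so $\mathcal Z$ contains all of them. It is invariant under translations, because $(1-s)\zeta+s(z/s)\to\zeta+z$ as $s\downarrow0$.

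*Step 2: Linear operations.* Let $\mathcal M$ be the set of $q\times q$ matrices $A$ such that
$$
\zeta+A(\zeta'-\zeta)\in\mathcal Z\quad\text{for all }\zeta,\zeta'\in\mathcal Z.
$$
This set is closed and convex, and contains $0$ and $I$. By its definition,
$$
A,A_0,A_1\in\mathcal M\ \Longrightarrow\ A_0+A(A_1-A_0)\in\mathcal M.\tag{11}
$$
In particular, $\mathcal M$ is closed under products and under $A\mapsto I-A$.

We claim that $D\Psi_\gamma(z)\in\mathcal M$ for $\|z\|<R$. For large $N$, put
$$
y=(\zeta'-\zeta)/N,\qquad \Delta=\Psi_\gamma(z+y)-\Psi_\gamma(z),\qquad \zeta_{j,i}=\zeta+jy+i\Delta.
$$
Convexity gives $\zeta_{j,0}\in\mathcal Z$ for $0\le j\le N$. Applying a gate to $\zeta_{j,i}$ and $\zeta_{j+1,i}+z$, and then subtracting $\Psi_\gamma(z)$, gives $\zeta_{j,i+1}$. By induction, $\zeta_{0,N}=\zeta+N\Delta\in\mathcal Z$. The claim follows as $N\to\infty$.

*Step 3: $\mathcal M$ contains all matrices.* The idea that anisotropic averaging leaves few invariant convex sets comes from the theory of diffusion systems [11].

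If $q=1$, choose $z$ with $\varphi'(z)<0$. For small $\gamma$, the number $A=\Psi_\gamma'(z)$ is negative. The elements $(1-A)^j$ and $1-(1-A)^j$ of $\mathcal M$ tend to $+\infty$ and $-\infty$. Hence $\mathcal M=\mathbb R$.

If $q=2$, take any $z$ with $\|z\|=p$. The matrix $A=D\Psi_\gamma(z)$ has an eigenvalue $\lambda_1$ along $z$ and an eigenvalue $\lambda_2$ along $z^\perp$. As $\gamma\to0$,
$$
\lambda_1/\gamma\to\varphi'(p)\in[0,\alpha(p^2)),\qquad \lambda_2/\gamma\to\alpha(p^2).
$$
So $|\lambda_1|<\lambda_2<1$ for small $\gamma$. With $N_j=\lfloor j\lambda_2^{-j}\rfloor$, the matrices $I-(I-A^j)^{N_j}$ converge to the orthogonal projection onto $z^\perp$. Thus $\mathcal M$ contains the orthogonal projection onto every line.

Let $u,v$ be unit vectors at angle $\vartheta$. Projecting successively onto $N+1$ equally spaced directions from $v$ to $u$ gives $\cos^N(\vartheta/N)\,uv^T$. Hence $uv^T\in\mathcal M$.

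Now apply (11) with $A=e_1e_1^T$, $A_1=e_1v^T$ and $A_0=e_2v^T$. This gives $(e_1+e_2)v^T\in\mathcal M$. Multiplying on the left by $u(e_1+e_2)^T/\sqrt2$ gives $\sqrt2\,uv^T\in\mathcal M$. Taking products, $2^{j/2}uv^T\in\mathcal M$ for all $j\ge1$ and all unit $u,v$. The convex hull of these matrices is the whole matrix space.

*Step 4: Density.* By Step 3 and convexity, $\mathcal Z$ is a linear space invariant under all matrices. So it contains $\ell e_1$ for every affine function $\ell$ on $\mathcal D$. It then also contains
$$
\lim_{\gamma\to0}\Psi_\gamma(\ell e_1)/\gamma=\varphi(\ell)e_1.
$$
The function $\varphi$ is not a polynomial, since $|\varphi(r)|\le|r|$ and $\alpha$ is not constant. For any continuous nonpolynomial $\varphi$, the functions $\varphi(\ell)$ with $\ell$ affine span a dense subspace of $C(\mathcal D)$ [12]. This proves (ii). ∎

**Proof of Lemma 3.** We use induction along the circuit. Let $z$ be a gate agent and let $\bar z(t)$ be its circuit value. Circuit maps are $C^1$, so $\|\dot{\bar z}\|\le C\tau$. By induction, both arguments of the gate have errors at most $C\tau$.

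By (3) and the continuity of $Df$, there is a fixed $r_0>0$ such that, while $\|z-\bar z\|\le r_0$,
$$
\ddot z+2\dot z+\tfrac12z=\tfrac12\bar z+E,\qquad \|E\|\le\tfrac14\|z-\bar z\|+C\tau.
$$
The impulse response $g$ of the left side is nonnegative, decays exponentially and has integral 2. For $t<0$, extend $z$ and $\bar z$ by their common initial value, and $E$ by zero. Then $z=\frac12g*\bar z+g*E$, and $\|\frac12g*\bar z-\bar z\|\le C\tau$. Hence
$$
\sup\|z-\bar z\|\le\tfrac12\sup\|z-\bar z\|+C\tau.
$$
For small $\tau$ the error never reaches $r_0$, and the lemma follows. ∎

**Proof of Proposition 1.** Write $\xi\in\mathbb R^q\times\mathbb R^q$ as $(z,z')\in\mathbb C\times\mathbb R^{2q-2}$. Let $\mathcal D$ be the ball of radius 3 about 0, and put
$$
X(\xi)=\big((1-|z|^2+3\pi\mathrm i)z,\,-z'\big),\qquad
\Omega=\{\tfrac12\le|z|\le\tfrac32,\ \|z'\|\le1\}.
$$
There is $\delta_1>0$ with the following property. Every solution of
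$$
\dot\Xi=\omega(X(\Xi)+E),\qquad\|E\|\le\delta_1,\qquad\Xi(0)=(1,0)\tag{12}
$$
stays in the interior of $\Omega$, and its phase $\theta=\arg z/(2\pi)$ satisfies $\omega\le\dot\theta\le2\omega$.

Let $X_1,X_2\in\mathbb R^q$ be the components of $X$ corresponding to $\xi_1,\xi_2$. Choose a rational $s>0$ so small that each $sX_j(\mathcal D)$ lies in the domain of the local inverse of $f$ at 0. Lemma 2 gives circuits with outputs $\zeta_j,y_j$, for $j=1,2$, such that
$$
\begin{aligned}
\|s^{-1}f(\zeta_j(\xi)-\xi_j)-X_j(\xi)\|&\le\delta_1/4&&\text{on }\mathcal D,\\
|\alpha(\|y_j(\xi)\|^2)-\kappa_0-\kappa_1B_j(\theta)|&\le\kappa_1\delta/2&&\text{on }\Omega.
\end{aligned}\tag{13}
$$
For the second line, the choice of $\kappa_0,\kappa_1$ provides a continuous target on $\Omega$, which we extend continuously to $\mathcal D$. These circuits do not depend on $\omega$.

Realize the gates by agents and the constants by posts. Realize the input $\xi_j$ by an agent which listens to $\zeta_j$ with weight $2\omega/s$. Start at rest with $(z,z')=(1,0)$ and with all gates at their circuit values.

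First consider this system in $\mathbb R^q$, with post errors and extra forces at most $\omega^2$. Put $\Xi=\xi+\dot\xi/2$. As long as $\Xi\in\Omega$, $\xi\in\mathcal D$ and the gate errors are at most 1, the force on the inputs is $O(\omega)$. So $\dot\xi=O(\omega)$, and Lemma 3 makes the gate errors $O(\omega)$. By (13), $\Xi$ satisfies (12) with $\|E\|\le\delta_1/2+O(\omega)$. For small $\omega$, none of the three conditions can therefore be the first to fail. The output agents satisfy the second line of (13) up to $O(\omega)$, with $\theta$ the phase of $\Xi$.

Now work in $\mathbb R^{2q}$. Let every clock agent also listen to the post at 0 with weight $\omega^3$, and put $\tau_0=\omega^6$. The loads are at most 1 for small $\omega$. Fix a ball whose radius exceeds by 1 the bound on positions in the preceding paragraph. While the agents stay in this ball, each new link has coefficient at least $c\omega^3$.

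Project the system onto a unit vector orthogonal to $\mathbb R^q$, and use the variables (4) with $k=2$ and $a_{ij}=w_{ij}\alpha(\|x_i-x_j\|^2)$. All coefficients are nonnegative and all clock variables start at zero. The projected posts and extra forces are at most $\tau$ in absolute value. The maximum principle bounds the clock variables by $\tau+\tau/(c\omega^3)$. This is the required bound $C\tau$, and it is also $O(\omega^3)$.

Hence the projections onto $\mathbb R^q$ satisfy the system of the earlier paragraph, with extra forces $O(\omega^3)\le\omega^2$. The agents therefore never leave the ball. The output errors are at most $\kappa_1\delta/2+O(\omega)\le\kappa_1\delta$ for small $\omega$. ∎

**Proof of Proposition 2.** For a kernel $K$, write $K_\lambda(t,s)=e^{\lambda(t-s)}K(t,s)$. This operation commutes with the composition of stages. Call a cascade *$\lambda$-negative* if, uniformly over its signals, each stage kernel is bounded in absolute value by $Ce^{-(\lambda+c)(t-s)}$, and
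$$
\int_J\int_{\mathbb R}K_\lambda(t,s)\,ds\,dt\le C-c|J|\quad\text{for every bounded interval }J.\tag{14}
$$
We need a 0-negative cascade.

We first obtain a $\lambda_0$-negative stage with $\lambda_0$ close to 1. We then lower $\lambda$ in steps of fixed size, using slower and slower signals. This use of nested time scales was suggested by the acceleration of Lagrangian minimizers in bounded time-dependent potentials [13]. No result of [13] is needed.

*Step 1: The initial stage.* Choose a large integer $T_1$ and then $\ell\in(0,1)$ such that
$$
12T_1\Big(\ell+\sum_{j\ge1}\ \sup_{t\ge jT_1-1}te^{-t/2}\Big)\le\frac14.\tag{15}
$$
Choose $B_1=B_2$ with values in $[0,1]$, supported within $\ell/(4T_1)$ of $\mathbb Z$, and a rational $W$ with $W\int_0^1B_1=6$. For a $(B,\delta,1/(2T_1))$-signal, consider the operator
$$
(d/dt+1)^2+Wb_1(t).\tag{16}
$$

First replace $Wb_1$ by $V=WB_1(\theta)$. The function $V\ge0$ is supported on pulses of length at most $\ell$. Consecutive pulses start between $T_1$ and $2T_1$ apart, and each has integral in $[6T_1,12T_1]$. Put $g(t)=te^{-t}$ for $t\ge0$. The quantity
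$$
\int_{-\infty}^te^{(t-s)/2}g(t-s)V(s)\,ds
$$
is uniformly bounded, and by (15) it is at most $1/4$ when $t$ lies in a pulse.

Hence the Volterra series $\sum_{j\ge0}(-gV)^jg$ gives a kernel bounded by $Ce^{-(t-s)/2}$. Here $g$ acts by convolution and $V$ by multiplication. Since $g*1=1$, the response $U_0$ to the input 1 satisfies $|U_0-1|\le\sum_{j\ge1}4^{-j}=1/3$ on the pulses. Integrating $U_0=1-g*(VU_0)$ gives
$$
\int_JU_0=|J|-\int_JVU_0+O(1)\le|J|-\frac23\cdot6T_1\cdot\frac{|J|}{2T_1}+O(1)=-|J|+O(1).
$$

We have $|Wb_1-V|\le W\delta$. For small $\delta$, a second Volterra series shows that the kernel $\hat K$ of (16) is bounded by $Ce^{-(t-s)/4}$. It also shows that the response to 1 differs from $U_0$ by at most $1/2$. Fix such a $\delta$.

Finally, take $a(t)=1+\mu^2Wb_1(\mu t)$ and $\lambda_0=1-\mu$. The kernel of this stage satisfies $K_{\lambda_0}(t,s)=\mu^{-1}\hat K(\mu t,\mu s)$, so the stage is $\lambda_0$-negative. Its parameters are $h=W\mu^2$ and $\omega=\mu/(2T_1)$. Fix a rational $\mu\in(0,1)$ so small that these are admissible and $\mu^2/4\le h_0$.

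*Step 2: A negative tail.* Suppose that $K$ is the kernel of a $\lambda$-negative cascade, with $\lambda\in(0,\lambda_0]$ rational. Add a stage with constant coefficient $\lambda(2-\lambda)$ at each end, and call the new kernel $K'$. After multiplication by $e^{\lambda(t-s)}$, each added stage has kernel
$$
\frac{1-e^{-2(1-\lambda)(t-s)}}{2-2\lambda}.
$$
Since $K_\lambda$ decays exponentially in $t-s$,
$$
K'_\lambda(t,s)=\frac1{(2-2\lambda)^2}\int_s^t\int_{\mathbb R}K_\lambda(t',s')\,ds'\,dt'+O(1).
$$
By (14), there are $C_1,s_0>0$ such that
$$
K'_\lambda(t,s)\le C_1\mathbf 1_{\{t-s\le s_0\}}-1\qquad(t\ge s).\tag{17}
$$
It remains to suppress the contribution of the short lags $t-s\le s_0$.

*Step 3: Two shutters.* The constants $h,\delta,\sigma,A$ chosen in this step do not depend on the inner cascade or on $\lambda$.

Put $h=\mu^2/4$. Take a new waveform $B_1$ with values in $[-1,-\frac12]$. Let it equal $-1$ within $1/16$ of $\mathbb Z$, and $-\frac12$ at distance at least $1/8$ from $\mathbb Z$. Put $B_2(\theta)=B_1(\theta-\frac12)$. *Shutter $j$* consists of $N$ stages with coefficient $a=1+hb_j$. It is *open* when $B_j(\theta)=-1$, and *closed* when $B_j(\theta)=-\frac12$.

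For $\delta\le1/4$, put
$$
Q_1=h(\tfrac12+\delta),\qquad Q_2=h(1-\delta),\qquad Q_3=h(1+\delta).
$$
At all times $0<1-a\le Q_3$. In addition, $1-a\le Q_1$ when the shutter is closed, and $1-a\ge Q_2$ when it is open. For $\lambda'\in[0,\lambda_0]$, the comparison kernels and their integrals are
$$
g_i(t)=e^{-(1-\lambda')t}\frac{\sinh(\sqrt{Q_i}\,t)}{\sqrt{Q_i}}\quad(t\ge0),\qquad
M_i=\frac1{(1-\lambda')^2-Q_i}.
$$
At $\delta=0$ we have $M_1<M_2=M_3$. By compactness, we can fix $\delta>0$ and $\sigma\in(0,1)$ with
$$
M_1M_3\le\sigma^2M_2^2\qquad\text{for all }\lambda'\in[0,\lambda_0].\tag{18}
$$
The integrals $\int_0^\infty e^{\mu t/4}g_3(t)\,dt$ are bounded uniformly in $\lambda'$. Hence a large integer $A$ satisfies, for all $N\ge1$ and all such $\lambda'$,
$$
\int_{AN}^\infty g_3^{*N}\,dt\le\Big(e^{-\mu A/4}\int_0^\infty e^{\mu t/4}g_3\,dt\Big)^N\le\tfrac12M_1^N.\tag{19}
$$

Put $T=AN$, and drive both shutters by one $(B,\delta,1/(32T))$-signal. Denote their kernels by $S^1,S^2$, and put
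$$
\phi(s)=\int S^1_{\lambda'}(s,s')\,ds',\qquad \psi(t)=\int S^2_{\lambda'}(t',t)\,dt'.
$$
The comparison fact and (19) give the following bounds:

- $0\le\phi(s)\le M_3^N$ for all $s$;
- $\phi(s)\le2M_1^N$ if shutter 1 is closed throughout $[s-T,s]$;
- $\phi(s)\ge\frac12M_2^N$ if shutter 1 is open throughout $[s-T,s]$.

The same bounds hold for $\psi(t)$, with shutter 2 and the interval $[t,t+T]$.

*Step 4: Lowering $\lambda$.* Fix a rational $\Delta>0$ with $e^{-32A\Delta}\ge\sigma$, and put $\lambda'=\max\{0,\lambda-\Delta\}$. Place shutter 1 before the cascade of Step 2 and shutter 2 after it. Call the resulting kernel $K''$. Every stage has the decay required for $\lambda'$-negativity, and this decay gives
$$
\int_J\int K''_{\lambda'}(t,s)\,ds\,dt=\int_J\int\psi(t)K'_{\lambda'}(t,s)\phi(s)\,ds\,dt+O(1),\tag{20}
$$
uniformly in $J$ and in the signals. By (17),
$$
K'_{\lambda'}(t,s)\le C_1\mathbf 1_{\{t-s\le s_0\}}-e^{-\Delta(t-s)}\qquad(t\ge s).
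$$

Take $N$ so large that $T\ge s_0$. The two sets of phases at which the shutters are not closed are $1/4$ apart, and $\dot\theta\le1/(16T)$. So on any interval of length $3T$, one of the shutters is closed throughout. Applying this to $[s-T,t+T]$ and using (18), we obtain
$$
\psi(t)\phi(s)\le2\sigma^{2N}M_2^{2N}\qquad(0\le t-s\le s_0).
$$

Next let $J$ be a full cycle, during which $\theta$ runs from $j-\frac1{16}$ to $j+\frac{15}{16}$ for an integer $j$. Then $|J|\le32T$. During $J$, shutter 1 is open for a time at least $2T$, and later shutter 2 is open for a time at least $2T$. So $J$ contains an interval of length $T$ on which $\phi\ge\frac12M_2^N$, followed by one on which $\psi\ge\frac12M_2^N$. For $s$ in the first and $t$ in the second, $e^{-\Delta(t-s)}\ge\sigma^N$.

Over a full cycle, the double integral on the right of (20) is therefore at most
$$
M_2^{2N}\Big(64C_1s_0T\sigma^{2N}-\tfrac14T^2\sigma^N\Big).
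$$
Fix $N$ so large that this is negative and $1/(32T)\le\omega_0(B,\delta)$. Any interval consists of full cycles and two end pieces of bounded length. So (20) gives (14) for $K''$ and $\lambda'$.

The new cascade is thus $\lambda'$-negative. Since $\Delta$ is fixed, finitely many repetitions lead from $\lambda_0$ to 0. ∎
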